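\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\QBIC}{\mathbf{QBIC}}
\newcommand{\QAIC}{\mathbf{QAIC}}

\title[A short derivation of the QBIC]{A short derivation of the QBIC of SEM for jump-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kusano and Uchida derived a quasi-Bayesian information criterion (QBIC) for structural equation modeling (SEM) with jump-diffusion processes by expanding the marginal quasi-log-likelihood. We give a short, self-contained proof of their expansion. It rests on a two-sided bound for the quasi-log-likelihood that holds on the whole parameter space, and it needs no limit theorem for the estimator. The same bound gives model-selection consistency, with no identifiability or nesting assumption.
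\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the choice among structural equation models for jump-diffusion processes, in the setting of Kusano and Uchida \cite{KU}. We begin with the model that generates the data. On a filtered probability space, observable processes $X_1,X_2$ of dimensions $p_1,p_2$ are linked to latent processes by
\begin{align*}
X_{1,t}=\mathbf{\Lambda}_{1,0}\xi_t+\delta_t,\qquad
X_{2,t}=\mathbf{\Lambda}_{2,0}\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf{B}_0\eta_t+\mathbf{\Gamma}_0\xi_t+\zeta_t.
\end{align*}
The loading matrices are constant, and $\mathbf{\Psi}_0=\mathbb{I}-\mathbf{B}_0$ is invertible. The processes $(U_1,U_2,U_3,U_4)=(\xi,\delta,\varepsilon,\zeta)$ are c\`adl\`ag adapted solutions of
\begin{align*}
dU_{j,t}=a_j(U_{j,t-})\,dt+\mathbf{S}_{j,0}\,dW_{j,t}+\int c_j(U_{j,t-},z)\,\mu_j(dt,dz),\qquad j=1,\dots,4.
\end{align*}
Here the $\mathbf{S}_{j,0}$ are constant matrices and the $W_j$ are independent standard Wiener processes. The Poisson random measure $\mu_j$ has intensity $\lambda_jF_j(z)\,dz\,dt$, with $\lambda_j<\infty$ and $F_j$ a probability density. Stacking the components gives a process $X=\mathbf{L}_0U$ of dimension $p=p_1+p_2$, where
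\begin{align*}
\mathbf{L}_0=\begin{pmatrix}
\mathbf{\Lambda}_{1,0}&\mathbb{I}&O&O\\
\mathbf{\Lambda}_{2,0}\mathbf{\Psi}_0^{-1}\mathbf{\Gamma}_0&O&\mathbb{I}&\mathbf{\Lambda}_{2,0}\mathbf{\Psi}_0^{-1}
\end{pmatrix}.
\end{align*}
Its volatility matrix
\begin{align}
\bS_0=\mathbf{L}_0\Diag\bigl(\mathbf{S}_{1,0}\mathbf{S}_{1,0}^\top,\dots,\mathbf{S}_{4,0}\mathbf{S}_{4,0}^\top\bigr)\mathbf{L}_0^\top\label{Sigma}
\end{align}
is assumed positive definite. We observe $X$ at the times $t_i^n=ih_n$, $0\le i\le n$, where $h_n=T/n$ and $T>0$ is fixed.

There are $M$ candidate models. In Model $m$, the unknown entries of the loading matrices and of the latent volatility matrices form a vector $\theta$ in a bounded open set $\Theta_m\subset\mathbb{R}^{q_m}$. Formula \eqref{Sigma} then defines a matrix $\bS_m(\theta)$. As in \cite{KU}, this matrix is continuous and positive definite on the closure $\bar\Theta_m$, and differentiable on $\Theta_m$.

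The Bayesian information criterion was derived for exponential families by Schwarz \cite{Schwarz} and Haughton \cite{Haughton}. Eguchi and Masuda \cite{EM18,EM24,EM26} developed quasi-likelihood versions for high-frequency data. For SEM, Kusano and Uchida treated the QBIC for diffusions in \cite{KUdiff}, and estimation and a quasi-Akaike criterion (QAIC) for jump-diffusions in \cite{KUjump,KUaic}. In \cite{KU} they expanded the marginal quasi-log-likelihood for jump-diffusions and proved that the resulting QBIC is consistent.

Their proof of the expansion, which follows \cite{EM24}, is the only one we know for this model. It uses asymptotic normality of the estimator, uniform convergence of the Hessian and a bound on third derivatives, all drawn from \cite{KUjump,KUaic}. The integral is then split at distance $n^{-1/8}$ from the estimator, and the pieces are treated in three propositions. Our proof needs none of these steps. The data enter the quasi-log-likelihood linearly, through one matrix and one count. This places the quasi-log-likelihood ratio between two multiples of its deterministic leading term, up to a tight error that does not depend on the parameter (Proposition \ref{sandwich}). Integrating the two bounds proves the expansion. The only property of Wiener paths that we quote is their H\"older continuity, and no result of \cite{KU,KUdiff,KUjump,KUaic} is used.

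The ideas we combine have the following sources. The pathwise separation of jumps in Lemma \ref{tight} is due to Mancini \cite{Mancini}. Absorbing the fluctuation of a log-likelihood ratio into a multiple of the Kullback--Leibler divergence is a device used by Watanabe \cite{Watanabe} for independent observations. Quadratic bracketing of the likelihood appears in Spokoiny \cite{Spokoiny}. Bhattacharya and Pati \cite{BP} bound the marginal likelihood on both sides without asymptotic normality, using local bounds and an assumption of posterior concentration. For independent data, Nguyen and Hirose \cite{NH} prove consistency of BIC in non-identifiable factor models by working with covariance matrices. Our contribution is to show that, in the present model, a global bound follows directly from the sample paths and replaces the asymptotic theory used in \cite{KU}.

Section \ref{notation} lists the notation and assumptions, and Section \ref{main} states the results. Section \ref{examples} illustrates the assumptions with a small example. All proofs are in Section \ref{proofs}.

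\section{Notation and Assumptions}\label{notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb{I}$ for an identity matrix and $\Diag$ for a block diagonal matrix. The space $\mathbb{S}_p$ of symmetric $p\times p$ matrices carries the inner product $\langle A,B\rangle=\tr(AB)$. For a function $f$ on $[0,T]$, put $\|f\|=\sup_t|f_t|$ and $\Delta_i^nf=f_{t_i^n}-f_{t_{i-1}^n}$. Limits are taken as $n\to\infty$.

Let $\mathcal{M}$ be the set of correctly specified models, that is, of those $m$ for which $\bS_m(\theta_{m,0})=\bS_0$ at some $\theta_{m,0}\in\Theta_m$. For every $m$ and $\theta\in\bar\Theta_m$, put
\begin{align*}
\bY_m(\theta)=-\frac12\tr\bigl\{\bS_m(\theta)^{-1}\bS_0-\mathbb{I}\bigr\}-\frac12\log\frac{\det\bS_m(\theta)}{\det\bS_0}.
\end{align*}
This function is nonpositive and vanishes exactly where $\bS_m(\theta)=\bS_0$; see \eqref{YQ}. The prior density of Model $m$ is $\pi_m$. We use the following conditions.
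\begin{itemize}
\item[\textbf{[A]}] The functions $a_1,\dots,a_4$ are continuous.
\item[\textbf{[B]}] The density $\pi_m$ is bounded, and it is continuous and positive at $\theta_{m,0}$.
\item[\textbf{[C1]}] For some $\chi>0$, we have $\bY_m(\theta)\le-\chi|\theta-\theta_{m,0}|^2$ on $\Theta_m$, and hence on $\bar\Theta_m$.
\item[\textbf{[C2$'$]}] $\bS_m(\theta)\ne\bS_0$ for every $\theta\in\bar\Theta_m$.
\end{itemize}

\begin{remark}\label{compare}
Condition [A] follows from the Lipschitz condition in [A1] of \cite{KU}, and we do not need their [A2]--[A4]. Our [B] follows from theirs, and [C1] is unchanged. Their [C2] asks that the maximizer $\bar\theta_m$ of $\bY_m$ over $\Theta_m$ be unique. For $m\notin\mathcal{M}$, the existence of a maximizer $\bar\theta_m\in\Theta_m$ already gives $\max_{\bar\Theta_m}\bY_m=\bY_m(\bar\theta_m)<0$, which is [C2$'$]. Section \ref{boundary} shows that [C2] has to be read with $\bar\theta_m\in\Theta_m$, or else supplemented by [C2$'$].
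\end{remark}

\section{Main results}\label{main}
Fix $D>0$ and $\rho\in(0,1/2)$; the range in \cite{KU} is $[1/3,1/2)$. Let $K_n$ be the set of $i\in\{1,\dots,n\}$ with $|\Delta_i^nX|\le Dh_n^\rho$. The quasi-log-likelihood of Model $m$ is
\begin{align*}
\bH_{m,n}(\theta)=-\frac12\sum_{i\in K_n}\Bigl\{h_n^{-1}(\Delta_i^nX)^\top\bS_m(\theta)^{-1}\Delta_i^nX+\log\det\bS_m(\theta)\Bigr\},
\end{align*}
and $\hat\theta_{m,n}$ is a measurable maximizer of it over $\bar\Theta_m$. The four theorems below are those of \cite{KU}, with the same numbering and weaker hypotheses. The main one is the expansion of the marginal quasi-log-likelihood.

\begin{theorem}\label{expansion}
Let $m\in\mathcal{M}$. If [A], [B] and [C1] hold, then
\begin{align*}
\frac1n\log\int_{\Theta_m}\exp\{\bH_{m,n}(\theta)\}\pi_m(\theta)\,d\theta
=\frac1n\bH_{m,n}(\hat\theta_{m,n})-\frac{q_m}{2n}\log n+O_p\Bigl(\frac1n\Bigr).
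\end{align*}
\end{theorem}

The expansion leads to the first of the two criteria
\begin{align*}
\QBIC_n(m)=-2\bH_{m,n}(\hat\theta_{m,n})+q_m\log n,\qquad
\QAIC_n(m)=-2\bH_{m,n}(\hat\theta_{m,n})+2q_m.
\end{align*}
For the remaining results suppose, as in \cite{KU}, that $q_m$ has a unique minimizer $m^*$ on $\mathcal{M}$. We first compare $m^*$ with a misspecified model.

\begin{theorem}\label{miss}
Let $m\notin\mathcal{M}$. If [A] and [C2$'$] hold, then $\bP\bigl(\QBIC_n(m^*)<\QBIC_n(m)\bigr)\to1$.
\end{theorem}

Model $m^*$ is \emph{nested} in Model $m$ if $q_{m^*}<q_m$ and there is a map $\theta\mapsto F\theta+v$ from $\Theta_{m^*}$ to $\bar\Theta_m$, with $F^\top F=\mathbb{I}$, such that $\bH_{m^*,n}(\theta)=\bH_{m,n}(F\theta+v)$ for all $\theta$ and $n$. In this case QAIC prefers the larger model with positive limiting probability.

\begin{theorem}\label{aic}
Let $m^*$ be nested in $m\in\mathcal{M}$, and put $d=q_m-q_{m^*}$. If [A] holds and both models satisfy [C1], then
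\begin{align*}
\bP\bigl(\QAIC_n(m)<\QAIC_n(m^*)\bigr)\to\bP(\chi^2_d>2d)>0,
\end{align*}
where $\chi^2_d$ is a chi-squared variable with $d$ degrees of freedom.
\end{theorem}

QBIC rejects every larger correct model, whether or not it is identifiable or contains Model $m^*$.

\begin{theorem}\label{over}
Let $m\in\mathcal{M}\setminus\{m^*\}$. If [A] holds, then $\bP\bigl(\QBIC_n(m^*)<\QBIC_n(m)\bigr)\to1$.
\end{theorem}

\section{Examples}\label{examples}
\subsection{True model}
Take scalar processes satisfying [A], with $X_1=\xi+\delta$, $X_2=\eta+\varepsilon$ and $\eta=\gamma\xi+\zeta$. If $\xi,\delta,\zeta,\varepsilon$ have volatilities $1,1,s,s'$, then $X$ has volatility matrix
\begin{align*}
\bS=\begin{pmatrix}2&\gamma\\ \gamma&\gamma^2+s+s'\end{pmatrix}.
\end{align*}
Let the true values be $\gamma=s=s'=1$. In each candidate below, the parameters that are not free equal $1$.

\subsection{Model 1}
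Let $(\gamma,s)\in(1/2,2)^2$ be free. These parameters are smooth functions of $\bS^{-1}$, so \eqref{YQ} gives [C1]. This model is $m^*$.

\subsection{Model 2}
Let $(\gamma,s,s')\in(1/2,2)^3$ be free. The matrix $\bS$ depends on $s$ and $s'$ only through their sum, so [C1] fails. Theorem \ref{over} still shows that QBIC prefers Model 1 with probability tending to one.

\subsection{Model 3}\label{boundary}
Let $\gamma\in(1,2)$ be free. This model is misspecified, and the unique maximizer of $\bY_3$ on $[1,2]$ is the endpoint $\gamma=1$, where $\bY_3=0$. By \eqref{max} below,
\begin{align*}
\QBIC_n(3)-\QBIC_n(1)=-\log n+O_p(1).
\end{align*}
Thus [C2$'$] cannot be dropped from Theorem \ref{miss}.

\section{Proofs}\label{proofs}
We write $h=h_n$ and drop the index $m$ when only one model is involved. Let $\bH_{0,n}$ be the quasi-log-likelihood with $\bS_0$ in place of $\bS_m(\theta)$, and let $\hat\bH_{m,n}=\bH_{m,n}(\hat\theta_{m,n})$. Put
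\begin{align*}
x_i=h^{-1/2}\bS_0^{-1/2}\Delta_i^nX,\qquad N_n=\#K_n,\qquad
V_n=\frac1{\sqrt n}\sum_{i\in K_n}(x_ix_i^\top-\mathbb{I}).
\end{align*}

\begin{lemma}\label{tight}
Under [A], $n-N_n=O_p(1)$ and $V_n=O_p(1)$.
\end{lemma}

\begin{proof}
Since $X=\mathbf{L}_0U$, we can write
\begin{align*}
\bS_0^{-1/2}(X_t-X_0)=w_t+\int_0^tb_s\,ds+J_t.
\end{align*}
Here $w$ is a standard Wiener process by \eqref{Sigma}, and $b$ is c\`adl\`ag by [A], so $\|b\|<\infty$. Because the $\lambda_j$ are finite, $J$ is almost surely a step function with a finite number $\nu$ of nonzero jumps in $(0,T]$.

Choose $\alpha$ with $\max(\rho,1/4)<\alpha<1/2$. Almost surely $w+\int b$ is $\alpha$-H\"older on $[0,T]$. Fix such a path. On the intervals $(t_{i-1}^n,t_i^n]$ without a jump, $|\Delta_i^nX|=O(h^\alpha)=o(h^\rho)$ uniformly in $i$. For large $n$, each of the other intervals contains exactly one jump, and there $|\Delta_i^nX|$ stays bounded away from zero. Hence, for large $n$, the set $K_n$ indexes exactly the intervals without a jump, and $n-N_n=\nu$.

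For such $n$ and $i\in K_n$ we have $x_i=g_i+r_i$, where
\begin{align*}
g_i=h^{-1/2}\Delta_i^nw,\qquad r_i=h^{-1/2}\int_{t_{i-1}^n}^{t_i^n}b_s\,ds,\qquad |r_i|\le\sqrt h\,\|b\|.
\end{align*}
Each of the $\nu$ indices outside $K_n$ satisfies $|g_i+r_i|^2=O(h^{2\alpha-1})=o(\sqrt n)$. Also $\sum_{i=1}^n|r_i|^2\le T\|b\|^2$. Therefore, almost surely,
\begin{align}
V_n=\frac1{\sqrt n}\sum_{i=1}^n(g_ig_i^\top-\mathbb{I})+C_n(b)+C_n(b)^\top+o(1),\qquad
C_n(b)=\frac1{\sqrt n}\sum_{i=1}^nr_ig_i^\top.\label{V}
\end{align}
The $g_i$ are independent standard normal vectors, so the first term has a finite second moment that does not depend on $n$. Finally,
\begin{align}
|C_n(b)|\le\sqrt T\,\|b\|\,\bar g_n,\qquad\text{where}\quad\bar g_n=\frac1n\sum_{i=1}^n|g_i|,\label{C}
\end{align}
and $\bar g_n$ has mean at most $\sqrt p$. Thus every term in \eqref{V} is $O_p(1)$.
\end{proof}

\begin{proposition}\label{sandwich}
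Under [A], there are random variables $R_n=O_p(1)$ such that, for all $m$ and all $\theta\in\bar\Theta_m$,
\begin{align}
\frac{3n}2\bY_m(\theta)-R_n\le\bH_{m,n}(\theta)-\bH_{0,n}\le\frac n2\bY_m(\theta)+R_n.\label{key}
\end{align}
\end{proposition}

\begin{proof}
Put $Q_m(\theta)=\mathbb{I}-\bS_0^{1/2}\bS_m(\theta)^{-1}\bS_0^{1/2}$. Its eigenvalues $e_1,\dots,e_p$ stay in a compact subset of $(-\infty,1)$ as $m$ and $\theta$ vary, and
\begin{align}
\bY_m=\frac12\bigl\{\tr Q_m+\log\det(\mathbb{I}-Q_m)\bigr\}=\frac12\sum_{k=1}^p\bigl\{e_k+\log(1-e_k)\bigr\}.\label{Y}
\end{align}
The function $-\{x+\log(1-x)\}/x^2$, with value $1/2$ at $0$, is continuous and positive on $(-\infty,1)$. So there are constants $c,c'>0$ with
\begin{align}
c\,|Q_m|^2\le-\bY_m\le c'|Q_m|^2.\label{YQ}
\end{align}
By the definitions and \eqref{Y},
\begin{align}
\bH_{m,n}-\bH_{0,n}=\frac12\sum_{i\in K_n}\bigl\{x_i^\top Q_mx_i+\log\det(\mathbb{I}-Q_m)\bigr\}
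=N_n\bY_m+\frac{\sqrt n}2\langle Q_m,V_n\rangle.\label{identity}
\end{align}
The last term is bounded in absolute value by
\begin{align*}
\frac{\sqrt n}2|Q_m||V_n|\le\frac{cn}2|Q_m|^2+\frac{|V_n|^2}{8c}\le-\frac n2\bY_m+\frac{|V_n|^2}{8c}.
\end{align*}
This proves \eqref{key} with $R_n=|V_n|^2/(8c)+(n-N_n)\max_{m,\theta}|\bY_m(\theta)|$, which is $O_p(1)$ by Lemma \ref{tight}.
\end{proof}

Let $\kappa_m=-\max_{\bar\Theta_m}\bY_m\ge0$. Maximizing \eqref{key} gives the first of the bounds
\begin{align}
\hat\bH_{m,n}-\bH_{0,n}\le R_n-\frac n2\kappa_m,\qquad\qquad
\hat\bH_{m,n}-\bH_{0,n}\ge0\quad\text{if }\kappa_m=0.\label{max}
\end{align}
The second holds because $\bH_{0,n}$ is a value of $\bH_{m,n}$ when $\kappa_m=0$, as is the case for every $m\in\mathcal{M}$.

\begin{proof}[\textbf{Proof of Theorem \ref{expansion}}]
The function $Q$ is bounded, vanishes at $\theta_0$ and is differentiable there, so $|Q(\theta)|/|\theta-\theta_0|$ is bounded. By \eqref{YQ} and [C1], there is $\chi'>0$ such that
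\begin{align*}
-\chi'|\theta-\theta_0|^2\le\bY(\theta)\le-\chi|\theta-\theta_0|^2\qquad(\theta\in\Theta).
\end{align*}
Insert these bounds in \eqref{key}, use $0\le\hat\bH_n-\bH_{0,n}\le R_n$, and integrate the exponentials. We obtain
\begin{align}
e^{-2R_n}I_n(3\chi'/2)\le n^{q/2}\int_\Theta e^{\bH_n(\theta)-\hat\bH_n}\pi(\theta)\,d\theta\le e^{R_n}I_n(\chi/2),\label{int}
\end{align}
where, with $\pi$ extended by zero outside $\Theta$,
\begin{align*}
I_n(a)=n^{q/2}\int_\Theta e^{-an|\theta-\theta_0|^2}\pi(\theta)\,d\theta
=\int_{\mathbb{R}^q}e^{-a|u|^2}\pi(\theta_0+n^{-1/2}u)\,du.
\end{align*}
For $a>0$, condition [B] and dominated convergence give $I_n(a)\to\pi(\theta_0)\int e^{-a|u|^2}du\in(0,\infty)$. Hence the logarithm of the middle term of \eqref{int} is $O_p(1)$. Dividing by $n$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{miss}}]
For every $m$, the bounds \eqref{max} give
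\begin{align}
\QBIC_n(m)-\QBIC_n(m^*)\ge n\kappa_m+(q_m-q_{m^*})\log n-2R_n.\label{gap}
\end{align}
Under [C2$'$] we have $\kappa_m>0$, so the right-hand side tends to $+\infty$ in probability.
\end{proof}

Theorem \ref{aic} concerns a limit law, so it requires more than tightness. It is the only theorem that uses the next two results. The argument is the classical projection proof of Wilks' theorem; see van der Vaart \cite[Chapter 16]{vdV}.

\begin{lemma}\label{clt}
Under [A], $V_n/\sqrt2$ converges in distribution to a standard normal vector of the Euclidean space $\mathbb{S}_p$.
\end{lemma}

\begin{proof}
For $A\in\mathbb{S}_p$, diagonalizing $A$ shows that $\langle A,g_1g_1^\top-\mathbb{I}\rangle$ has mean $0$ and variance $2|A|^2$. By \eqref{V} and the central limit theorem for i.i.d.\ vectors, it suffices to prove that $C_n(b)=o_p(1)$.

Fix a path. For a bounded measurable function $f$, let $C_n(f)=n^{-1/2}\sum_i\bar f_i(\Delta_i^nw)^\top$, where $\bar f_i$ is the average of $f$ over the $i$-th interval. This agrees with \eqref{V} when $f=b$. If $f$ is a constant vector times the indicator of an interval, the sum telescopes apart from at most two terms, and so it is bounded in $n$. By linearity, $C_n(f)\to0$ for every step function $f$.

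Given $\epsilon>0$, the c\`adl\`ag path $b$ is within $\epsilon$ of a step function $f$ in the norm $\|\cdot\|$. The bound \eqref{C}, applied to $b-f$, gives $|C_n(b)|\le o(1)+\epsilon\sqrt T\,\bar g_n$. Thus $|C_n(b)|/(1+\bar g_n)\to0$ almost surely. Since $\bar g_n=O_p(1)$, the claim follows.
\end{proof}

For $m\in\mathcal{M}$, let $\dot Q_m:\mathbb{R}^{q_m}\to\mathbb{S}_p$ be the differential of $Q_m$ at $\theta_{m,0}$, and let $\Pi_m$ be the orthogonal projection onto its range.

\begin{proposition}\label{proj}
Let $m\in\mathcal{M}$. Under [A] and [C1], $\Pi_m$ has rank $q_m$ and
\begin{align*}
\hat\bH_{m,n}-\bH_{0,n}=\frac14|\Pi_mV_n|^2+o_p(1).
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{Y}, $\bY=-\frac14|Q|^2+O(|Q|^3)$. So, uniformly for $u$ in bounded sets,
\begin{align*}
\sqrt n\,Q(\theta_0+n^{-1/2}u)\to\dot Qu,\qquad n\bY(\theta_0+n^{-1/2}u)\to-\frac14|\dot Qu|^2.
\end{align*}
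Now [C1] gives $|\dot Qu|^2\ge4\chi|u|^2$. Hence $\Pi$ has rank $q$, and the equation $\dot Qu_n=\Pi V_n$ defines a sequence $u_n=O_p(1)$. By \eqref{identity} and Lemma \ref{tight},
\begin{align}
\begin{split}
\bH_n(\theta_0+n^{-1/2}u)-\bH_{0,n}&=\frac12\langle\dot Qu,V_n\rangle-\frac14|\dot Qu|^2+o_p(1)\\
&=\frac14|\Pi V_n|^2-\frac14|\dot Q(u-u_n)|^2+o_p(1).
\end{split}\label{local}
\end{align}
This holds uniformly on bounded sets, and therefore also along any tight random sequence $u$. Taking $u=u_n$ gives the required lower bound on $\hat\bH_n$, since $\theta_0+n^{-1/2}u_n\in\Theta$ with probability tending to one. For the upper bound take $u=\sqrt n(\hat\theta_n-\theta_0)$. This sequence is tight, because \eqref{key} and [C1] give
\begin{equation*}
0\le\hat\bH_n-\bH_{0,n}\le R_n-\frac{\chi n}2|\hat\theta_n-\theta_0|^2.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The proof in \cite{KU} also identifies the limit in probability of the middle term of \eqref{int}, and this can be recovered here. By \eqref{local}, Proposition \ref{proj} and [B], the two functions
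\begin{align*}
e^{\bH_n(\theta_0+n^{-1/2}u)-\hat\bH_n}\,\pi(\theta_0+n^{-1/2}u)\qquad\text{and}\qquad\pi(\theta_0)\,e^{-|\dot Q(u-u_n)|^2/4}
\end{align*}
differ by $o_p(1)$ uniformly on bounded sets. Both are at most $O_p(1)e^{-\chi|u|^2/2}$ on $\mathbb{R}^q$, by \eqref{key} and the lower bound on $|\dot Qu|$ respectively. Their integrals therefore differ by $o_p(1)$, so the limit is $\pi(\theta_0)\int e^{-|\dot Qu|^2/4}du$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{aic}}]
Fix $\theta\in\Theta_{m^*}$, and put $y=\bY_{m^*}(\theta)-\bY_m(F\theta+v)$ and $A=Q_{m^*}(\theta)-Q_m(F\theta+v)$. Nesting and \eqref{identity} give $N_ny+\frac12\sqrt n\langle A,V_n\rangle=0$ for all $n$. Dividing by $n$ and using Lemma \ref{tight} shows that $y=0$. Then $\langle A,V_n\rangle=0$, and Lemma \ref{clt} forces $A=0$.

Thus $Q_{m^*}(\theta)=Q_m(F\theta+v)$ on $\Theta_{m^*}$. In particular $Q_m$ vanishes at $F\theta_{m^*,0}+v$, so this point is $\theta_{m,0}$ by [C1]. Differentiating gives $\dot Q_{m^*}=\dot Q_mF$. The range of $\Pi_{m^*}$ therefore lies in that of $\Pi_m$, and $\Pi_m-\Pi_{m^*}$ is an orthogonal projection of rank $d$. By Proposition \ref{proj} and Lemma \ref{clt},
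\begin{align*}
2(\hat\bH_{m,n}-\hat\bH_{m^*,n})=\frac12\bigl|(\Pi_m-\Pi_{m^*})V_n\bigr|^2+o_p(1)\overset{d}{\longrightarrow}\chi^2_d.
\end{align*}
The inequality $\QAIC_n(m)<\QAIC_n(m^*)$ says that the left-hand side exceeds $2d$. As the limit law has no atoms, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{over}}]
Here $\kappa_m=0$ and $q_m\ge q_{m^*}+1$. The right-hand side of \eqref{gap} is at least $\log n-2R_n$, which tends to $+\infty$ in probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} Bhattacharya, A. and Pati, D. (2020). Nonasymptotic Laplace approximation under model misspecification. arXiv:2005.07844.
\bibitem{EM18} Eguchi, S. and Masuda, H. (2018). Schwarz type model comparison for LAQ models. \emph{Bernoulli}, \textbf{24}, 2278--2327.
\bibitem{EM24} Eguchi, S. and Masuda, H. (2024). Gaussian quasi-information criteria for ergodic L\'evy driven SDE. \emph{Annals of the Institute of Statistical Mathematics}, \textbf{76}, 111--157.
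\bibitem{EM26} Eguchi, S. and Masuda, H. (2026). Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463.
\bibitem{Haughton} Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family. \emph{Annals of Statistics}, \textbf{16}, 342--355.
\bibitem{KUdiff} Kusano, S. and Uchida, M. (2025). Quasi-Bayesian information criterion of SEM for diffusion processes based on high-frequency data. \emph{Statistical Inference for Stochastic Processes}, \textbf{28}(2), 9.
\bibitem{KUjump} Kusano, S. and Uchida, M. (2025). Statistical inference in SEM for diffusion processes with jumps based on high-frequency data. arXiv:2505.12712.
\bibitem{KUaic} Kusano, S. and Uchida, M. (2025). Akaike-type information criterion of SEM for jump-diffusion processes based on high-frequency data. arXiv:2511.14333.
\bibitem{KU} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
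\bibitem{Mancini} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scandinavian Journal of Statistics}, \textbf{36}, 270--296.
\bibitem{NH} Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.
\bibitem{Schwarz} Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, \textbf{6}, 461--464.
\bibitem{Spokoiny} Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Annals of Statistics}, \textbf{40}, 2877--2909.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{Watanabe} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\end{thebibliography}

\end{document}
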